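# Multiple roots of the simple score equation in current status regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple score estimator in current status linear regression is a zero-crossing of a step function that need not be monotone. We ask whether the crossing becomes unique in large samples, and how far apart different crossings can be. For one covariate and uniformly distributed observation times, we show that the probability of several crossings stays bounded away from zero. We also determine the exact order of the diameter of the set of crossings, for which the existing theory gives the bound $o_p(n^{-1/2})$. The order is $n^{-7/6}$ for the untruncated score, and $n^{-1}$ as soon as the score is truncated at fixed quantiles of the estimated error distribution.

## 1. Introduction

In current status regression the response is never observed. One only learns whether it exceeds a random observation time. Groeneboom and Hendrickx [8] showed that the slope of a linear model can nevertheless be estimated at rate $\sqrt n$ without smoothing. For each trial slope they compute the nonparametric maximum likelihood estimator (MLE) of the error distribution, and they look for a slope at which the residuals are orthogonal to the covariate. The method was extended, without the truncation used in [8], to the monotone single index model in [4] and [3].

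The score depends on the slope only through an ordering of the observations. It is therefore a step function, and the estimator is defined as a point where it crosses zero. It is noted after Theorem 4.1 of [8] that there may be several such points. Since the limit of the score is increasing near the true slope, one might expect this to be a small sample effect. We show that it persists, and we find its size. Without truncation the crossings spread over a distance of exact order $n^{-7/6}$. With truncation they spread over a distance of exact order $n^{-1}$.

Multiple roots of estimating equations are reviewed in [12]. The closest precedent for our question is the result of Reeds [10] that the Cauchy likelihood equation has extra roots with nonvanishing probability. Those roots are caused by outliers and lie far from the true parameter, whereas ours are all $\sqrt n$-consistent. For right censored regression the difficulty can be avoided by using monotone estimating equations [5]. For scores based on isotonic regression, the expansions in [8], [4] and [3] show that any two crossings differ by $o_p(n^{-1/2})$. We know of no earlier lower bound. The expansion in [8] discards terms of order $n^{-2/3}$, so it cannot reach the scales considered here.

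Our proofs instead follow the MLE through single interchanges of neighboring observations. They use the switch relation of [6] and ballot estimates for random walks [1], [2], [13].

Section 2 gives the assumptions, and Section 3 describes how the MLE changes with the slope. The results and a road map of their proof are in Section 4. Section 5 contains a discussion. All proofs are given in Section 6.

## 2. Model description

We observe $n$ independent copies $(T_i,X_i,\Delta_i)$ of $(T,X,1\{Y\le T\})$, where
$$Y=\beta_0X+e$$
and $X$ is real. We call $\Delta_i$ a *label*. For fixed $\beta$, the MLE $\hat F_{n,\beta}$ of the distribution function $F_0$ of $e$ is the isotonic regression of the labels on the values $T_i-\beta X_i$. Write $\hat F_i(\beta)=\hat F_{n,\beta}(T_i-\beta X_i)$. For $\epsilon\in[0,1/2)$ the simple score is
$$\psi_n^{(\epsilon)}(\beta)=\frac1n\sum_{i=1}^nX_i\{\Delta_i-\hat F_i(\beta)\}\,1\{\epsilon\le\hat F_i(\beta)\le1-\epsilon\}.$$

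**Definition 2.1** ([8]). A point is a *zero-crossing* if each of its neighborhoods contains $\beta_1,\beta_2$ with $\psi_n^{(\epsilon)}(\beta_1)\psi_n^{(\epsilon)}(\beta_2)\le0$.

Let $D_n^{(\epsilon)}$ be the diameter of the set of zero-crossings in $\Theta=[\beta_0-\kappa_0,\beta_0+\kappa_0]$, where $\kappa_0>0$ is a sufficiently small constant. We make two assumptions.

- **(A1)** $T$, $X$ and $e$ are independent. $T$ is uniform on $(0,1)$, and $X$ is bounded and has a bounded density $f_X$. The support of $Y$ is contained in $(0,1)$.
- **(A2)** $F_0$ has a continuous density $f_0$, which is positive exactly on an interval $(u_0,u_1)$. On this interval, for some $c,C,\alpha>0$,
$$f_0^2\le CF_0(1-F_0),\qquad F_0(u)\{1-F_0(u)\}\ge c\{(u-u_0)(u_1-u)\}^\alpha .$$

**Remark 2.1.** After a change of scale, the simulation model of [8] satisfies these assumptions. Condition (A2) holds for all rescaled beta densities with both parameters at least 2.

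The residuals sum to zero on each level set of the MLE, so the score is unchanged by a shift of $X$. We may therefore assume that $EX=0$ and $|X|\le1$. Put $\mathcal I=[u_0-3\kappa_0,u_1+3\kappa_0]$. We take $\kappa_0$ so small that $\mathcal I+\beta x\subset(0,1)$ for all $\beta\in\Theta$ and all $x$ in the convex hull of the support of $X$.

On $\{T-\beta X\in\mathcal I\}$, the pair $(T-\beta X,X)$ then has density $f_X(x)$. An observation outside this set has residual zero throughout $\Theta$ and does not affect the other fitted values.

Almost surely, at most two observations are tied at any $\beta$, and the fit at a tie equals one of its one-sided limits. We can thus ignore ties. Put
$$\Psi(s)=n\psi_n^{(\epsilon)}(\beta_0+s/n),\qquad s_-=\inf\{s:\Psi(s)\ge0\},\qquad s_+=\sup\{s:\Psi(s)\le0\},$$
where $\beta_0+s/n$ ranges over $\Theta$.

**Lemma 2.1.** *For each $\eta>0$ there is an $M$ such that, for large $n$, the following holds with probability at least $1-\eta$: $s\Psi(s)>0$ for $|s|\ge M\sqrt n$, and $|\Psi(s)|\le M\sqrt n$ for $|s|\le\sqrt n$.*

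On this event $s_-$ and $s_+$ correspond to the first and last crossing, so $nD_n^{(\epsilon)}=s_+-s_-$.

Below, $M$ is an arbitrary fixed number. Constants, including those in $\lesssim$, may depend on $M$, $\epsilon$ and the model. An event of probability $O(n^{-8})$ is called *negligible*. The variables we integrate are $O(n^4)$, so negligible events are omitted from expectations.

## 3. Behavior of the maximum likelihood estimator

### 3.1. Decomposition of the score

Fix a base point $l$ with $|l|\le M\sqrt n$. Let $U_i$ be $T_i-(\beta_0+l/n)X_i$ modulo 1. Give label 0 to the observations with $U_i$ to the left of $\mathcal I$, and label 1 to those to its right. This does not change the score. The $U_i$ are now uniform and independent of the $X_i$, and
$$P(\Delta_i=1\mid U_i,X_i)=F_0(U_i+lX_i/n).$$
Number the observations so that $U_1<\dots<U_n$. Then $\Psi(l+s)$ is computed from the positions $nU_i-sX_i$, and we think of $s$ as time.

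Let $\Omega_l=\{\max_k|U_k-k/n|\le Mn^{-1/2}\}$. This event has probability at least $1-2e^{-2M^2}$. It implies $\Omega_{l'}$, with a larger constant $M$, for every other base point $l'$.

For a *level* $a\in(0,1)$ and a *site* $k\in\{0,\dots,n\}$, put
$$S_k(a)=\sum_{i\le k}(\Delta_i-a),\qquad A_k=\sum_{i\le k}X_i .$$
The *height* of $k$ is $S_k(a)-\min_jS_j(a)$. Let $\tau(a)$ be the largest minimizer of $S_k(a)$. The switch relation says that $\hat F_k>a$ if and only if $k>\tau(a)$. Integrating it over $a$ gives
$$\Psi=\text{const}+\Phi_1+\Phi_2+B_1+B_2, \tag{3.1}$$
where the constant does not depend on time and
$$\Phi_1=\int_\epsilon^{1/2}A_{\tau(a)}\,da,\qquad \Phi_2=\int_{1/2}^{1-\epsilon}A_{\tau(a)}\,da,$$
$$B_1=-\sum_{i\le\tau(\epsilon)}X_i(\Delta_i-\epsilon),\qquad B_2=\sum_{i\le\tau(1-\epsilon)}X_i(\Delta_i-1+\epsilon).$$
In $B_1$ the smallest minimizer is used. If $\epsilon=0$ we set $B_1=B_2=0$. At each time, these quantities are computed in the current order of the observations. Their increments do not depend on the base point.

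### 3.2. A reference law

Let $p_k$ be $F_0(k/n)$, clipped to $[1/n,1-1/n]$. Under the law $Q$, positions and covariates are distributed as above. The labels are independent of them and of each other, with $Q(\Delta_k=1)=p_k$.

**Lemma 3.1.** *Let $q>1$.*

*(i) $E_P[Z;\Omega_l]\lesssim(E_QZ^q)^{1/q}$ for all $Z\ge0$.*

*(ii) $Q(G\cap\Omega_l)^q\lesssim P(G\cap\Omega_l)$ if $G$ depends only on the positions, the covariates, and the labels with $p_k(1-p_k)\ge n^{-0.9}$.*

### 3.3. Sites of small height

Put $m=\lfloor n^{2/3}\rfloor$ and $a_0=n^{-2/3}\log^4n$. For $a\in[a_0,1-a_0]$ write
$$\sigma^2=a(1-a),\qquad z_k=\sqrt m\,(p_k-a)/\sigma .$$
The *zone* of $a$ consists of the sites with $|z_k|\le\log n$. By (A2), within $2m$ steps of the zone we have $p_k(1-p_k)\sim\sigma^2$, and $z_k$ changes by $O(1)$ over $m$ steps. For $a$ in a compact subset of $(0,1)$, the zone has length $O(m\log n)$ and $\sum_ke^{-cz_k^2}\lesssim m$.

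Set $H=300$. Let $\mathcal L(a)$ be the set of sites $j$ of height at most $H$ with $\Delta_j\ne\Delta_{j+1}$, and let $N(a)=|\mathcal L(a)|$. Let $I(a)$ be the smallest interval of indices that contains $k$ and $k+1$ for every site $k$ of height at most $H$. Put $\rho(a)=|I(a)|$.

**Lemma 3.2.** *Under $Q$, the following hold for levels in $[a_0,1-a_0]$.*

*(i) Outside one negligible event, at every level all sites of height at most $\sigma\sqrt m(\log n)/5$ lie in the zone.*

*(ii) For $r\le3$, $K>0$ and $j$ in the zone,*
$$E_Q[N(a)^r;\ j\in\mathcal L(a),\ \rho(a)\ge K]\lesssim\frac{e^{-cz_j^2}}{m\sigma\sqrt K}.$$
*Moreover $\sum_j\int(m\sigma)^{-1}e^{-cz_j^2}\,da\lesssim1$, where the integral is over the levels whose zone contains $j$.*

*(iii) $|I(a)\cap I(a')|\lesssim1/|a-a'|$.*

## 4. The set of zero-crossings

### 4.1. The score without truncation

**Theorem 4.1.** *Let (A1) and (A2) hold.*

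*(i) [Upper bound] $D_n^{(0)}=O_p(n^{-7/6})$.*

*(ii) [Lower bound] For some $c>0$, $\liminf_nP(D_n^{(0)}\ge cn^{-7/6})>0$.*

### 4.2. The effect of truncation

**Theorem 4.2.** *Let (A1) and (A2) hold, and let $\epsilon\in(0,1/2)$.*

*(i) [Upper bound] $D_n^{(\epsilon)}=O_p(n^{-1})$.*

*(ii) [Lower bound] For some $c>0$, $\liminf_nP(D_n^{(\epsilon)}\ge cn^{-1})>0$.*

**Remark 4.1.** In both cases we find, with probability bounded away from zero, a positive value of the score followed by a negative one. So there are at least three crossings with probability bounded away from zero.

### 4.3. Road map of the proofs

The exponent $7/6$ can be explained as follows. The MLE has about $n^{1/3}$ jumps, each of size about $n^{-1/3}$ (compare [7]). When the two observations on either side of a jump change places, the jump moves to the next lowest site. This site is about $k$ steps away with probability of order $k^{-1/2}$. The $k$ fitted values in between change by about $\min(n^{-1/3},1/k)$, so $\Psi$ changes by about $\sqrt k\min(n^{-1/3},1/k)$, with a random sign.

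This change is largest for $k\asymp n^{1/3}$, when it has size $n^{-1/6}$. Such changes occur at rate $n^{1/3}n^{-1/6}=n^{1/6}$. They balance the drift of $\Psi$, which is of order one, over times of order $n^{-1/6}$. This corresponds to a distance $n^{-7/6}$ in $\beta$. With truncation, entire residuals enter and leave the score, which gives jumps of order one at a rate of order one.

Four lemmas make this precise. For a time interval of length $t$ contained in $[-M\sqrt n,M\sqrt n]$, let $V_i$ and $W_i$ be the oscillations of $\Phi_i$ and $B_i$. Let
$$R_i=\sup_{s\le s'}\{c_0(s'-s)-\Phi_i(s')+\Phi_i(s)\},$$
the supremum being over the interval. Finally, let $L$ be the $\ell_1$-distance between the vectors of fitted values at the two endpoints, both clipped to $[1/5,4/5]$.

**Lemma 4.1.** *There are $c_0,\gamma>0$ such that, for $t\ge n^{-1/6}$ and $K>0$,*
$$E_P[R_i;\Omega_l]\lesssim t\{(n^{1/6}t)^{-1/2}+n^{-\gamma}\},$$
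$$E_P[(V_i-Kt)_+;\Omega_l]\lesssim t(K^{-1/2}+n^{-\gamma}),\qquad E_P[L;\Omega_l]\lesssim tn^{0.35}.$$

**Lemma 4.2.** *If $\epsilon>0$ and $t\ge1$, then $P(W_i>t^{0.9},\Omega_l)\lesssim t^{-1/5}$.*

These bounds concern fixed intervals, whereas the crossings have a random location. The next lemma deals with this.

**Lemma 4.3.** *Let $i\in\{1,2\}$, and let $Z\ge0$ be a function of the increments of $(\Phi_i,B_i)$ on $[-M\sqrt n,M\sqrt n]$. Then*
$$P(|\Psi(l)|<Z,\Omega_l)\lesssim n^{-1/2}E_P[Z;\Omega_l]+n^{-8}.$$

**Lemma 4.4.** *Let $t=n^{-1/6}$ if $\epsilon=0$, and let $t$ be a sufficiently small positive constant if $\epsilon>0$. For a suitable $M$, uniformly in $|l|\le\sqrt n$,*
$$P\bigl(0<\Psi(l)\le t,\ \Psi(l+t)<0,\ \Omega_l\bigr)\gtrsim t/\sqrt n .$$

## 5. Discussion

The simple score estimator does not become unique as the sample grows. The choice among its versions, however, is immaterial to a high order. Relative to the standard error, the versions differ by $O_p(n^{-2/3})$ without truncation and by $O_p(n^{-1/2})$ with it. Truncation, which was used for the simple score in [8] to ease the proofs, thus enlarges the ambiguity by a factor $n^{1/6}$.

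The theorems are proved for one covariate and uniform observation times. For other designs $E(X\mid T-\beta_0X)$ is generally not constant, and the increments of the score contain a further term that we have not analyzed. We expect the same exponents for smooth designs. We also expect the rescaled increments of the untruncated score to converge to a Lévy process. Neither statement is proved here.

## 6. Appendix

### 6.1. Localization and change of measure

**Proof of Lemma 2.1.** Put $\kappa=\beta-\beta_0$ and $\hat{\mathcal I}=\{u\in\mathcal I:\hat F_{n,\beta}(u)\in[\epsilon,1-\epsilon]\}$. Consider the functions $x\{\delta-F(t-\beta x)\}1\{t-\beta x\in J\}$, where $F$ is a distribution function, $J$ an interval and $\beta\in\Theta$. They form a Donsker class, by the entropy lemma in the supplement to [8]. Since $EX=0$, we have, uniformly in $\beta$,
$$\psi_n^{(\epsilon)}(\beta)=\int_{\hat{\mathcal I}}E\{XF_0(u+\kappa X)\}\,du+O_p(n^{-1/2}).$$
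The integrand is $O(|\kappa|)$, and its product with $\kappa$ is nonnegative. Near the median of $F_0$, this product is at least $c\kappa^2$.

The cumulative sum diagrams converge uniformly in $\beta$. Hence, near the median, $\hat F_{n,\beta}(u)$ converges uniformly to $EF_0(u+\kappa X)$. For small $\kappa_0$, the set $\hat{\mathcal I}$ therefore contains a fixed neighborhood of the median for all $\beta$, with probability tending to one. ∎

**Proof of Lemma 3.1.** Condition on positions and covariates in $\Omega_l$, and let $\tilde p_k$ be the true label probabilities. By (A2), $\sqrt{F_0}$ and $\sqrt{1-F_0}$ are Lipschitz. Since $p_k(1-p_k)\gtrsim1/n$, it follows that
$$|\tilde p_k-p_k|\lesssim\{p_k(1-p_k)/n\}^{1/2}.$$
The likelihood ratio of one label is thus bounded, with mean one and variance $O(1/n)$. So the product of these ratios has bounded moments of every positive order, and Hölder's inequality gives (i). For the labels in (ii), both $\tilde p_k/p_k$ and $(1-\tilde p_k)/(1-p_k)$ tend to one. The same argument then applies with $P$ and $Q$ interchanged. ∎

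The events declared negligible under $Q$ below all have probability $O(n^{-10})$. By (i), they are also negligible under $P$ on $\Omega_l$.

### 6.2. Random walk estimates

Say that a sequence of labels *survives above $-x$* if all partial sums of $\Delta_i-a$ are at least $-x$. Take $k$ independent labels with success probabilities at most $a+\mu$, where $|\mu|\le\sigma^2/4$. If $x\ge1$ and $x|\mu|\lesssim\sigma^2$, then
$$\Pr(\text{survival above }-x)\lesssim x\Bigl(\frac{\mu_+}{\sigma^2}+\frac1{\sigma\sqrt k}\Bigr)\exp(-ck\mu_-^2/\sigma^2). \tag{6.1}$$

To prove this for $\mu\ge0$, put $\nu=\mu+4\sigma/\sqrt k$. We may assume that $\nu\le\sigma^2/8$, and we may replace the labels by an infinite i.i.d. sequence with mean $a+\nu$. By the Hájek–Rényi inequality, the walk is nonnegative at all steps from $k$ on with probability at least $1/2$. By Harris's inequality, survival for $k$ steps is therefore at most twice as likely as survival forever. The positive root of $Ee^{-\lambda(\Delta-a)}=1$ satisfies $\lambda\lesssim\nu/\sigma^2$. Optional stopping bounds the probability of survival forever by $1-e^{-\lambda(x+1)}$, and (6.1) follows.

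Let $Q_a$ be the law of i.i.d. labels with mean $a$. The density with respect to $Q_a$ of independent labels with means $p_i$ is
$$\exp\Bigl\{\sum_i\theta_i(\Delta_i-a)-\sum_i\mathrm{KL}(a,p_i)\Bigr\},\qquad\theta_i=\operatorname{logit}p_i-\operatorname{logit}a, \tag{6.2}$$
where KL is the Bernoulli Kullback–Leibler divergence. If $p_i=a+\mu<a$, this density is $O(e^{-ck\mu^2/\sigma^2})$ on the survival event. This gives (6.1) for $\mu<0$.

By symmetry, (6.1) also applies to walks read from right to left. Apply it to $m$ labels on each side of a site $j$ in the zone. For a fixed level, $1\le x\lesssim n^{1/4}$, and an event $G$ determined by the labels within $x$ steps of $j$, we get
$$Q(G,\ j\text{ has height at most }x)\lesssim x^2m^{-1}e^{-cz_j^2}Q(G). \tag{6.3}$$

Finally, consider a stretch of labels in the zone that survives above $-x$ and whose last partial sum is at most $x$. Since the $\theta_i$ increase, summation by parts bounds (6.2) on this event by
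$$\exp\Bigl\{3x\max_i|\theta_i|-\frac cm\sum_iz_i^2\Bigr\},\qquad \max_i|\theta_i|\lesssim\frac{\log n}{\sigma\sqrt m}. \tag{6.4}$$

**Proof of Lemma 3.2.** (i) By Bernstein's inequality, outside a negligible event every sum of $m$ consecutive labels is within $\tfrac18\,\mathrm{sd}\cdot\log n+\log^2n$ of its mean, where sd is its standard deviation. If $z_k>\log n$, the preceding $m$ labels have $z_i\ge\frac12\log n$. As $\sigma\sqrt m\gtrsim\log^2n$, we get $S_k-S_{k-m}\ge\frac14\sigma\sqrt m\log n$. The case $z_k<-\log n$ is symmetric.

(ii) Put $w(1)=1$ and $w(k)=\sigma^2\min\{1,(\sigma^2k)^{-3/2}\}$ for $k\ge2$. We first show that, for a bounded number of sites $j_1<\dots<j_d$ in the zone,
$$Q(j_1,\dots,j_d\in\mathcal L(a))\lesssim m^{-1}\exp\bigl(-c\max_iz_{j_i}^2\bigr)\prod_{i<d}w(j_{i+1}-j_i). \tag{6.5}$$
If two sites are adjacent, we drop the later one and use that $w$ decreases. So assume that all distances are at least 2. The event imposes the following conditions on disjoint sets of labels.

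- Each of the $d$ pairs of labels is unequal. This has probability $O(\sigma^{2d})$.
- The $m$ labels before the first pair, read leftwards, and the $m$ labels after the last pair survive above $-H-1$. By (6.1), this has probability at most a constant times
$$(\sigma^2m)^{-1}(1+|z_{j_1}|)(1+|z_{j_d}|)\exp\{-c(z_{j_1}-C)_+^2-c(-z_{j_d}-C)_+^2\}.$$
- Each intermediate stretch, of length $k-2$ say, survives above $-H-2$ and ends within $H+2$ of zero. Under $Q_a$, apply (6.1) to its first third and to its last third read backwards. Apply the bound $C/(\sigma\sqrt k)$ for binomial probabilities to its middle third. This standard splitting (see [2]) gives $C\min\{1,(\sigma^2k)^{-3/2}\}$. By (6.4), passing to $Q$ multiplies this by at most $C\exp(-c\sum z_i^2/m)$.

If $j_d-j_1\ge m$, the factors from the third condition supply the exponential in (6.5). Otherwise $z_{j_d}-z_{j_1}=O(1)$, and the second condition supplies it. This proves (6.5).

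Next, $\sum_{k\ge K}w(k)\lesssim\min\{1,(\sigma\sqrt K)^{-1}\}$. From any site of height at most $H$, the walk descends within $H/\sigma^2$ steps to a local minimum, which belongs to $\mathcal L(a)$. Thus $\rho(a)$ exceeds the diameter of $\mathcal L(a)$ by $O(\sigma^{-2})$.

Expand $N(a)^r$ as a sum over sites and apply (6.5). This proves the first assertion for $K\le C\sigma^{-2}$. For larger $K$, also include the first and last sites of $\mathcal L(a)$ in the sum. One of the distances in (6.5) is then at least $cK$, which gives the required factor.

For the second assertion, $\sigma^2\sim p_j(1-p_j)$ on the domain of integration. Each integral is therefore $O(m^{-3/2})=O(1/n)$.

(iii) Let $a<a'$. Suppose that $k$ has height at most $H$ at level $a$, and $k'$ has height at most $H$ at level $a'$. Adding the two inequalities gives $(a'-a)(k-k')\le2H$. ∎

### 6.3. The integrated terms

**Proof of Lemma 4.1.** The quantities $R_i$, $(V_i-Kt)_+$ and $L$ are subadditive when the time interval is divided. So it suffices to treat $n^{-1/6}\le t\le n^{-1/7}$. We take the left endpoint as base point and work under $Q$. Until Step 4, the integral defining $\Phi=\Phi_i$ is restricted to levels in $[a_0,1-a_0]$.

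*Step 1: one interchange.* Put $v_j=X_{j+1}-X_j$ and $g_j=n(U_{j+1}-U_j)$. Observations $j$ and $j+1$ have changed places by time $s$ when $g_j\le sv_j$. Let $J_j(a)$ be the change in $A_{\tau(a)}$ if only these two observations are interchanged, and let $J_j=\int J_j(a)\,da$.

There are two ways in which $J_j(a)$ can be nonzero.

- The labels are $(0,1)$ and $\tau(a)=j$. Then $S_j$ increases by one, the minimizer moves to some $k\ne j$, and $J_j(a)=A_k-A_j$.
- The labels are $(1,0)$, and the minimizer moves from some $k\ne j$ to $j$. Then $J_j(a)=A_{j-1}+X_{j+1}-A_k$.

In both cases $j\in\mathcal L(a)$. Moreover, $J_j(a)$ is either $X_{j+1}$ or $-X_j$, plus a signed sum of covariates with indices in $I(a)\setminus\{j,j+1\}$.

Both $E[v_j^+X_{j+1}]$ and $-E[v_j^+X_j]$ are positive constants, and the first case occurs for one $j$ at every level. Hence
$$b=E\Bigl[\sum_jv_j^+J_j\Bigm|\text{labels}\Bigr]\quad\text{satisfies}\quad c\le b\lesssim\int N(a)\,da .$$
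In particular, $Eb^2\lesssim1$.

*Step 2: moments.* Lemma 3.2(ii) gives
$$\int E[N^3\sqrt\rho\,]\,da\lesssim\log n,\qquad\text{and so}\qquad E\sum_j|J_j|\lesssim\log n. \tag{6.6}$$
Given the labels, $E[J_j(a)J_j(a')]\le|I(a)\cap I(a')|$. In the double integral for $EJ_j^2$, symmetry allows us to assume that $|a'-p_j|\le|a-p_j|$. By Lemma 3.2(iii),
$$
\begin{aligned}
E[J_j^2\mid\text{labels}]&\lesssim\int1\{j\in\mathcal L(a)\}\int_0^{2|a-p_j|}\min\{\rho(a),1/y\}\,dy\,da\\
&\lesssim\int1\{j\in\mathcal L(a)\}\log\{1+|a-p_j|\rho(a)\}\,da .
\end{aligned}
$$
Now $\int_0^\infty x(1+xK)^{-1}K^{-1/2}\,dK=\pi\sqrt x$ and $|a-p_j|\le|z_j|/\sqrt m$. Lemma 3.2(ii) therefore yields
$$E\sum_jJ_j^2\lesssim m^{-1/4}\asymp n^{-1/6}. \tag{6.7}$$

The variables $v_j^+X_k$ and $v_{j'}^+X_{k'}$ are uncorrelated unless $k=k'$, or both $k$ and $k'$ belong to $\{j,j+1,j',j'+1\}$. So, given the labels, the covariance of $v_j^+J_j(a)$ and $v_{j'}^+J_{j'}(a')$ is also $O(|I(a)\cap I(a')|)$. The intersection is empty unless $|a-a'|\lesssim n^{-1/3}\log n$. Using $2N(a)N(a')\le N(a)^2+N(a')^2$, we obtain
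$$E\operatorname{Var}\Bigl(\sum_jv_j^+J_j\Bigm|\text{labels}\Bigr)\lesssim\int E[N^2\log(1+\rho n^{-1/3}\log n)]\,da\lesssim n^{-1/6}\log n. \tag{6.8}$$

*Step 3: interchanges rarely interact.* Define
$$\Lambda(s)=\sum_jJ_j1\{g_j\le sv_j\}.$$
Call the site $j$ *short* if $g_j\le2t$. Any $r$ given sites are all short with probability at most $(2t)^r$. Up to time $t$, observations change places only within runs of consecutive short sites. Outside a negligible event, these runs have length less than 80.

Then each $S_k(a)$ changes by at most 80, so the minimizer always has initial height at most 160. If $S_k(a)$ changes at such a site, its run contains unequal labels, and hence a short member of $\mathcal L(a)$.

Fix $a$. Suppose that $\mathcal L(a)$ has no short member, or exactly one whose two neighbors are not short. Then this level contributes equally to $\Phi(s)-\Phi(0)$ and to $\Lambda(s)$, for all $s\le t$.

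Given the labels, the remaining case has probability $O(N(a)^2t^2)$. In that case the difference of the contributions is at most a constant times
$$N(a)\Bigl(1+\max_{k,k'\in I(a)}|A_k-A_{k'}|\Bigr).$$
The covariates are independent of the labels and positions. So Doob's inequality and (6.6) give
$$E\sup_{s\le t}|\Phi(s)-\Phi(0)-\Lambda(s)|\lesssim t^2\log n. \tag{6.9}$$

Similarly, the set of observations with fitted value above $a$ changes only if $\mathcal L(a)$ has a short member, and then by $O(\rho(a))$ elements. Since $\rho(a)\lesssim m\log n$ on $[1/5,4/5]$,
$$EL\lesssim t\int_{1/5}^{4/5}E[N\rho]\,da\lesssim t\sqrt{m\log n}. \tag{6.10}$$

*Step 4: extreme levels.* This step is needed only if $\epsilon=0$. By Doob's inequality, the levels below $n^{-5/6}$ contribute $O(n^{-1/3})$ to the expected oscillation.

Let $a\in[n^{-5/6},a_0]$, and let $k$ have height at most $H$. The proof of Lemma 3.2(i) gives $p_k\le2a_0$, so $k\le nu_0+Cna_0^{1/\alpha}$. Outside a negligible event, the first $nu_0$ labels contain at most $\log^2n$ ones. Hence $k\ge nu_0-Cn^{5/6}\log^2n$.

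The minimizers thus stay in a fixed interval of length $O(n^{1-\gamma_1})$, for some $\gamma_1>0$. These levels contribute $O(a_0n^{(1-\gamma_1)/2})$. The levels near 1 are treated in the same way. The total is $O(tn^{-\gamma_2})$ for some $\gamma_2>0$.

*Step 5: conclusion.* Write $g_j=\xi_j/\bar\xi$, where $\xi_0,\dots,\xi_n$ are independent standard exponential variables and $\bar\xi=n^{-1}\sum_j\xi_j$. Outside a negligible event, $|\bar\xi-1|\le n^{-1/3}$. We have $\Lambda(s)=\Lambda^\circ(s\bar\xi)$, where
$$\Lambda^\circ(u)=\sum_jJ_j1\{\xi_j\le uv_j\}.$$
Given labels and covariates, $\Lambda^\circ$ has compensator $\int_0^u\sum_jv_j^+J_j1\{\xi_j>yv_j\}\,dy$. Let $\mathcal M$ be the corresponding martingale. By (6.6) and (6.8), the expected supremum over $u\le2t$ of the difference between the compensator and $bu$ is $O(t^2\log n+tn^{-1/12}\log n)$.

Together with (6.7), (6.9) and Step 4, this gives, for some $\gamma_3>0$,
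$$
\begin{gathered}
\Phi(s)-\Phi(0)=b\bar\xi s+\mathcal M(s\bar\xi)+\mathcal R(s),\\
E\sup_{u\le2t}\mathcal M(u)^2\lesssim tn^{-1/6},\qquad E\sup_{s\le t}|\mathcal R(s)|\lesssim tn^{-\gamma_3}.
\end{gathered}\tag{6.11}
$$

We now pass to $P$ by Lemma 3.1(i). Since $\mathcal R$ and $L$ are bounded by powers of $n$, taking $q$ near 1 transfers their bounds with the loss of an arbitrarily small power of $n$. The $L_2(Q)$ bounds on $b$ and $\sup|\mathcal M|$ become $L_{3/2}(P)$ bounds on $\Omega_l$.

Choose $c_0$ such that $b\bar\xi\ge c_0$. The bound on $R_i$ follows from (6.11), and the bound on $L$ from (6.10). For $V_i$, apply $(Z-Kt)_+\le Z^{3/2}(Kt)^{-1/2}$ to $Z=2bt+2\sup|\mathcal M|$. ∎

### 6.4. The truncation terms

**Proof of Lemma 4.2.** By Lemma 3.1(i), it suffices to prove the bound $O(t^{-1/4})$ under $Q$, for large $t$. Let $a\in\{\epsilon,1-\epsilon\}$, and let $\tau$ be the initial minimizer. Let $r$ run through the powers of two in $[t^{1.7},2n]$, the smallest being $r_0$.

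*Distant sites are high.* We claim that, with probability $1-O(r^{-1/6})$, all sites at distance at least $r$ from $\tau$ have height greater than $r^{1/3}$. By Lemma 3.2(i), we need only consider sites in the zone, and $r\lesssim m\log n$. By symmetry, we consider sites to the right of $\tau$.

Suppose that $\tau=j$, and that the lowest site in $[j+r,n]$ is $j+k$ and has height at most $r^{1/3}$. The walks leftwards from $j$ and rightwards from $j+k$ survive above zero. The stretch between them survives above zero and ends in $[0,r^{1/3}]$. Read backwards, it survives above zero for $k-r$ steps.

Splitting into thirds as in (6.5), and using (6.4) with $x=r^{1/3}$, we bound the probability by a constant times
$$m^{-1}e^{-cz_j^2}\cdot k^{-1/2}\cdot r^{1/3}k^{-1/2}\cdot(1+k-r)^{-1/2}.$$
Summing over $j$ and $k\ge r$ proves the claim.

*The walk changes little.* Let $\Pi_k(s)$ be the set of the first $k$ observations at time $s$, and put $n_r=tr^{0.01}$. The set $\Pi_k(s)\triangle\Pi_k(0)$ contains only observations initially within distance $2t$ of observation $k$. Except with probability $O(re^{-r^{0.01}})$, there are at most $n_r$ of these for every $k$ with $|k-\tau|\le2r$. Then $\Pi_k(s)$ takes at most $n_r^2$ values for $s\le t$.

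For these $k$ and $s$, for $k'\in\{k,\tau\}$, and for weights $\omega_i\equiv1$ or $\omega_i=X_i$, we require that
$$\Bigl|\sum_i\omega_i(\Delta_i-p_i)\bigl(1_{\Pi_k(s)}(i)-1_{\Pi_{k'}(0)}(i)\bigr)\Bigr|\le r^{0.01}|\Pi_k(s)\triangle\Pi_{k'}(0)|^{1/2}. \tag{6.12}$$
Condition on positions and covariates, and put a fixed site $j$ in place of $\tau$. By Hoeffding's inequality, (6.12) then fails with probability $O(r^3e^{-cr^{0.02}})$. The failure depends only on labels within $3r$ steps of $j$. Sum over $j$, using (6.3) if $r\le n^{1/4}$ and a union bound otherwise. This shows that (6.12) fails at $\tau$ with probability $O(1/r)$.

All these properties hold for every $r$ with probability $1-O(t^{-1/4})$. Assume that they do. Since $\Pi_k(s)$ and $\Pi_k(0)$ have equal size and $|p_i-p_k|\lesssim|i-k|/n$, the change in $S_k(a)$ for $|k-\tau|\le2r$ is at most
$$r^{0.01}\sqrt{n_r}+Cn_r^2/n\lesssim r^{0.31}.$$
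This is of smaller order than $r^{1/3}$. So the minimizer $k$ at time $s$ is within $r_0$ of $\tau$. Its initial height is $O(r_0^{0.31})$, so it also lies in the zone.

The set $\Pi_k(s)\triangle\Pi_\tau(0)$ has $O(\min(r_0,m\log n))$ elements, and on it $|p_i-a|\lesssim n^{-1/3}\log n$. By (6.12), the truncation term changes by at most a constant times
$$r_0^{0.51}+\min(r_0,m\log n)\,n^{-1/3}\log n\lesssim r_0^{0.51}\lesssim t^{0.87}.\qquad∎$$

### 6.5. The score near zero

We use two facts about independent random variables $\zeta_i$ with densities bounded by $C$. If $\sum a_i^2=1$, the density of $\sum a_i\zeta_i$ is at most $\sqrt2\,C$ [11, Theorem 1.2]. If the variables are also uniformly bounded, the density of their standardized sum converges uniformly to the normal density as their number grows [9, Chapter VII].

**Proof of Lemma 4.3.** Take $i=1$; the other case is symmetric. Choose levels $1/2<a_1<a_2<a_3<1-\epsilon$. Let $\mathcal P$ be the set of observations with $F_0(U_k)\in[a_2,a_3]$.

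Outside a negligible event determined by positions and labels, the cumulative sum diagram is within $o(n)$ of its deterministic limit. In that case $|\mathcal P|\gtrsim n$, and the members of $\mathcal P$ are not truncated and have residuals bounded away from zero. Also, every site with $F_0(U_k)\ge a_1$ has height at least $cn$ at all levels $a\le1/2$.

On $\Omega_l$, ranks change by $O(\sqrt n)$ during the time considered, whatever the covariates are. The minimizers at levels $a\le1/2$ therefore stay at least $cn$ ranks to the left of $\mathcal P$. So $Z$ does not depend on the covariates in $\mathcal P$.

Given all other variables, these covariates are independent and have bounded densities. Since $\Psi(l)$ is linear in them, its conditional density is $O(n^{-1/2})$. ∎

**Proof of Lemma 4.4.** We first prove that
$$P\bigl(\Psi(l+t)-\Psi(l)\le-4t,\ \Omega_l\bigr)\ge c. \tag{6.13}$$

*Part 1: (6.13) without truncation.* Work under $Q$, and let $J_j$ now include all levels in $[a_0,1-a_0]$. By (6.6) and Steps 3–5 above, the increment of $\Psi$ is $\Lambda^\circ(t)+o_p(t)$, and $\Lambda^\circ(t)=O_p(t)$. Choose $K$ such that $Q(\Lambda^\circ(t)\le Kt)\ge3/4$.

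Fix $c_1>0$ with $Q(v_j\ge c_1)>0$. Call $j$ *effective* if $v_j\ge c_1$ and $J_j\le-(K+5)t$. We show that, with probability tending to one, there are at least $cn^{1/6}$ effective sites.

Put $\delta=n^{-1/3}$ and $\lambda=1/20$. Let $a\in\delta\mathbb Z\cap[1/3,2/3]$, let $p_j\in[a,a+\delta)$, and let $\lambda/2\le k\delta\le\lambda$. Consider the following three independent events.

1. $\Delta_j=0$, and the walk at level $a$, read leftwards from $j-1$, survives above zero.
2. $\Delta_{j+1}=1$, $\Delta_{j+k}=0$ and $S_{j+k}(a)-S_j(a)\in[2\lambda,3\lambda]$. Between $j+1$ and $j+k-1$, the walk stays on or above its chord.
3. The walk at level $a+\delta$, read rightwards from $j+k$, survives above zero.

For each $k$, a fixed positive fraction of the levels $a$ has an integer in $ak+[2\lambda,3\lambda]$. For these levels, event 2 has probability $\gtrsim k^{-3/2}$. Indeed, (6.2) is bounded below on this stretch, and the required sum has $Q_a$-probability $\gtrsim k^{-1/2}$. Given the sum, at least one cyclic shift of the $k-2$ inner labels stays above the chord [13].

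Events 1 and 3 each have probability $\gtrsim m^{-1/2}$. We check this for event 3. For $d$ i.i.d. labels with mean $a+\delta$, let $S$ be the final centered sum and $G$ the event of survival above zero. Optional stopping and (6.1) give
$$c\le E[S;G]\le1,\qquad E[S^2;G]\lesssim\sqrt d .$$
Hence $\Pr(G)\gtrsim d^{-1/2}$ and $E[S\mid G]\lesssim\sqrt d$. Take $d=Cm$. By (6.2) and Jensen's inequality, survival still has probability $\gtrsim m^{-1/2}$ for labels with mean $a$, and therefore under $Q$.

If $C$ is large, the $Q$-mean of the walk after $d'\ge d$ steps is at least $\delta d'$. By the Hájek–Rényi inequality, the walk is nonnegative at all these steps with probability at least $1/2$. Harris's inequality now gives the assertion.

On the three events, $j$ is the minimizer at every level in $[a,a+\delta]$. After interchanging observations $j$ and $j+1$, the minimizer at these levels is at least $j+k$. By Step 1, the coefficients of $X_{j+2},\dots,X_{j+k}$ in $J_j$ are therefore at least $\delta$. All coefficients are $O(\delta\log n)$, and $k\delta^2\asymp t^2$. By Lindeberg's theorem, $j$ is effective with conditional probability bounded away from zero.

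Count the levels $a$ for which $\tau(a)$ is effective and $p_{\tau(a)}\in[a,a+\delta)$. Different levels give different sites. For a given $a$, the events above are disjoint for different $(j,k)$. Summing over $a$, $j$ and $k$, we find that the expected count is at least a constant times
$$n^{1/3}\cdot m\cdot n^{1/3}\cdot m^{-1}n^{-1/2}=n^{1/6}.$$
By Lemma 3.2(i), all minimizers can be computed within their zones. Outside a negligible event, the count is thus a sum of $O(\log n)$-dependent indicators. Chebyshev's inequality gives the claim about effective sites.

Given labels and covariates, select $\lfloor c_2/t\rfloor$ effective sites, where $c_2\le1/8$ is small. The conditional probability that one of them contributes to $\Lambda^\circ(t)$ lies between a positive constant and $1/4$. The contribution of the other sites is conditionally independent of this event, and is at most $Kt$ with probability at least $1/2-o(1)$. Hence $Q(\Lambda^\circ(t)\le-5t)\ge c$.

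Choose $M$ such that $Q(\Omega_l^c)<c/2$. Up to a negligible event, $\Lambda^\circ$ uses only labels covered by Lemma 3.1(ii). That lemma transfers the lower bound to $P$, and Lemma 3.1(i) transfers the $o_p(t)$ error. This gives (6.13).

*Part 2: (6.13) with truncation.* Work under $Q$ with $M=2$, and let $j$ be the smallest minimizer at level $\epsilon$. Interchanging observations $j$ and $j+1$ changes $B_1$ by either $-(1-\epsilon)X_{j+1}$ or $-\epsilon X_j$, plus a linear form in other covariates. This form is centered and has bounded kurtosis, or is zero. So it is nonpositive with probability bounded below.

For a small constant $c_3$, require that the form be nonpositive and that
$$X_j\ge c_3,\qquad v_j\ge c_3,\qquad g_j\le c_3t .$$
Given one bounded spacing, $\Omega_l$ has probability at least $1/2$ for large $n$. These requirements and $\Omega_l$ therefore hold together with probability at least $ct$.

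At either of the levels $\epsilon$ and $1-\epsilon$, call a site of height $h$ *disturbed* if it lies in a run of at least $\max(1,h-1)$ short sites. An undisturbed short site remains more than 1 above the initial minimum. If no site other than $j$ is disturbed, the truncation terms therefore change exactly as under the single interchange.

By (6.3) for $h\le n^{1/4}$, and trivially otherwise, the expected number of sites of height at most $h$ is $O(h^4)$ for $h\ge1$. The probability that $j$ is short and another site is disturbed is thus at most a constant times
$$\sum_{h\ge1}h^5(2t)^{\max(2,h)}\lesssim t^2 .$$
So, with $Q$-probability at least $ct/2$, the event $\Omega_l$ holds and $B_1+B_2$ decreases by at least $\epsilon c_3$.

Up to a negligible event, this depends only on labels near the two zones. By Lemma 3.1(ii), its $P$-probability is $\gtrsim t^{5/4}$. On the other hand, Lemma 4.1 with $K\asymp1/t$ gives
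$$P(V_1+V_2>\epsilon c_3/2,\ \Omega_l)\lesssim t^{3/2}+o(1).$$
A sufficiently small $t$ gives (6.13).

*Part 3: placing the decrease at zero.* Work under $P$. Condition on positions, labels, and the covariates of all observations adjacent to a short site. These determine the ordering up to time $t$, and hence the change $d_k$ in each fitted value.

Let $\mathcal P$ consist of the observations that are not adjacent to a short site, have $F_0(U_k)$ in a small fixed neighborhood of $1/2$, and satisfy $|d_k|\le tn^{-0.6}$. By the law of large numbers for spacings and the bound on $L$, we have $|\mathcal P|\gtrsim n$ on $\Omega_l$, except with probability $o(1)$.

Condition also on the remaining covariates outside $\mathcal P$. Those in $\mathcal P$ are independent, with densities $f_X(x)\{1+O(n^{-1/2})\}$. Outside a negligible event we can write
$$\Psi(l)=Z_0+\sum_{k\in\mathcal P}(\Delta_k-\hat F_k)X_k,\qquad \Psi(l+t)-\Psi(l)=Z_1-\sum_{k\in\mathcal P}d_kX_k,$$
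where $Z_0$ and $Z_1$ are fixed by the conditioning.

By Hoeffding's inequality, the last sum exceeds $t$ in absolute value only with negligible conditional probability. By Lemma 2.1, $Z_0=O_p(\sqrt n)$. It follows from (6.13) that, with probability bounded below, $\Omega_l$ holds, $Z_1\le-3t$, $|Z_0|\le C\sqrt n$ and $|\mathcal P|\gtrsim n$.

In that case the local limit theorem gives conditional probability $\gtrsim t/\sqrt n$ to the event $0<\Psi(l)\le t$. Apart from the negligible event, we then have $\Psi(l+t)\le-t$. ∎

### 6.6. Proofs of Theorems 4.1 and 4.2

Put $t_*=n^{-1/6}$ if $\epsilon=0$, and $t_*=1$ otherwise. For $t_*\le t\lesssim\sqrt n$, call $(l,t)$ *bad* if one of $R_1,R_2,W_1,W_2$, computed on $[l-5t,l+5t]$, exceeds $c_0t/4$. Lemmas 4.1 and 4.2 give
$$P((l,t)\text{ is bad},\ \Omega_l)\lesssim\pi(t),\qquad\pi(t)=(t_*/t)^{1/5}+n^{-\gamma}. \tag{6.14}$$
If $(l,t)$ is not bad, (3.1) shows that on this interval
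$$\Psi(s')-\Psi(s)\ge c_0t\qquad\text{whenever }s'-s\ge t. \tag{6.15}$$

**Part 1 (Upper bounds).** Choose $M$ such that $\Omega_0$ and the event of Lemma 2.1 hold with probability at least $1-\eta$, and work on these events. Let $t$ run through $t_*,2t_*,4t_*,\dots$, up to the first value $t_{\max}\ge2M\sqrt n$. Let $l_t$ be a point of $t\mathbb Z$ nearest to $s_-$.

Let $x\ge1$, and suppose that $s_+-s_->2xt_*$. For the $t$ with $s_+-s_-\in(t,2t]$, the pair $(l_t,t)$ is bad by (6.15). Now take the largest $t$ for which $(l_t,t)$ is bad, so that $t\ge xt_*$. The case $t=t_{\max}$ has probability $o(1)$ by (6.14).

Otherwise $(l_{2t},2t)$ is not bad, and its interval contains that of $(l_t,t)$. On the latter interval we therefore have $W_1+W_2\le c_0t$. Since $\Psi$ crosses zero there,
$$|\Psi(l_t)|\le V_1+V_2+c_0t .$$
Put $K=\max\{1,\pi(t)^{-1/2}\}$. For $l=l_t$, one of the following holds:

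- $(l,t)$ is bad and $|\Psi(l)|<CKt$;
- for some $i$, $V_i>2Kt$ and $|\Psi(l)|<CV_i$.

For fixed $l$ and $t$, Lemmas 4.3 and 4.1 bound the probability of this by a constant times
$$\frac t{\sqrt n}\{K\pi(t)+K^{-1/2}+n^{-\gamma}\}\lesssim\frac t{\sqrt n}\,\pi(t)^{1/4}.$$
There are $O(\sqrt n/t)$ possible values of $l$, and $O(\log n)$ values of $t$. Summing, we obtain
$$\limsup_nP(nD_n^{(\epsilon)}>2xt_*)\le\eta+C_Mx^{-1/20}.$$
Let $x\to\infty$ and then $\eta\to0$.

**Part 2 (Lower bounds).** Take $t$ and $M$ from Lemma 4.4. Let $G_l$ be the event in that lemma, for $l\in t\mathbb Z$ with $|l|\le\sqrt n$. Then $\sum_lP(G_l)\ge c$.

Let $x$ be large. Suppose that $G_l$ and $G_{l'}$ both occur, with $l'-l\ge xt_*$. Choose $u=2^kxt_*$ such that $u\le l'-l<2u$. Since $\Psi(l')-\Psi(l)\le t<c_0u$, the pair $(l,u)$ is bad. Also $|\Psi(l)|\le t$. By Lemma 4.3 and (6.14),
$$P(G_l\cap G_{l'}\text{ for some }l'\ge l+xt_*)\lesssim\frac t{\sqrt n}\sum_u\pi(u)\lesssim\frac t{\sqrt n}\{x^{-1/5}+o(1)\}.$$

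Count the points $l$ for which $G_l$ occurs but no $G_{l'}$ with $l'\ge l+xt_*$ does. For a sufficiently large fixed $x$, this count has expectation at least $c/2$. It never exceeds the constant $xt_*/t+1$. Hence $P(\bigcup_lG_l)$ is bounded away from zero.

On $G_l$ we have $s_-\le l$ and $s_+\ge l+t$. By Lemma 2.1, it follows that $\liminf_nP(D_n^{(\epsilon)}\ge t/n)>0$. ∎
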